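# Quadratically Convergent Block Broyden's Methods with the Fewest Jacobian–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Block Broyden's methods solve $d$ nonlinear equations using one function value and $k$ Jacobian–vector products per iteration. We ask how large $k$ must be to obtain the quadratic convergence of Newton's method, and we answer exactly. If the products are requested in $r$ adaptive blocks and $n=\lceil d/k\rceil$, quadratic convergence is possible if and only if
$$1+r+\min\{r,\;nk-d+1\}\ge 2^n .$$
Thus one block needs the whole Jacobian, two blocks need half of it, and full adaptivity needs $(1+o(1))\,d/\log_2 d$ products. A deterministic block Broyden's method attains this threshold. The lower bound holds almost surely for every randomized method with unlimited memory. We also find the optimal order of convergence with one block whenever $k$ divides $d$ and $\sqrt d\le k<d$.

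## 1 Introduction

We study the local solution of a square nonlinear system
$$F(x)=0,\qquad F:\mathbb R^d\to\mathbb R^d, \tag{1}$$
with Jacobian $J(x)$. Newton's method converges quadratically, but forming $J(x_t)$ takes $d$ Jacobian–vector products in every iteration.

Broyden's methods [2] replace the Jacobian by an estimator with rank-one updates. Gay [9] proved $2d$-step quadratic convergence, and explicit superlinear rates appear in [13, 19]. Using the block updates of Gower and Richtárik [11], Liu et al. [14] read $k$ random columns of the Jacobian per iteration and obtained the rate $\mathcal O((1-k/d)^{t(t-1)/4})$. Rates of this form have recently been extended to underdetermined systems [15]. Refreshing the columns cyclically is an older idea [17, 12], which gives an order between one and two. Byrd et al. [3] used partial Hessians in a similar way.

At $k=d$, the block good Broyden's method of [14] becomes Newton's method. This suggests a question: *what is the smallest $k$ for which quadratic convergence is possible?*

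The closest positive results concern average cost. Deng and Wang [6] alternate an exact Newton step with preconditioned conjugate gradient steps, which keeps order two and saves a factor of about $\log_2 d$ in arithmetic. Forsgren [8] reuses one Jacobian for $p$ iterations, with $2^p-1$ solves. These works anticipate the scale $d/\log_2 d$. However, they form a full matrix in each cycle and give no lower bound.

The order barriers we know concern scalar equations [1, 5], or memoryless methods that count a whole Jacobian as one query [4]. A single linear system can require a number of products proportional to $d$ [7], but successive Newton systems share information.

We allow the $k$ products of an iteration to be requested in $r$ rounds, and show that the answer is the inequality
$$1+r+\min\{r,\;nk-d+1\}\ \ge\ 2^n,\qquad n=\lceil d/k\rceil. \tag{2}$$
Table 1 compares the rates. Our contributions are the following.

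- We propose the aimed block Broyden's method (ABB), which converges Q-quadratically whenever (2) holds. Its rate is explicit for all $k$ and $r$, and its estimators are provably nonsingular.
- We prove that when (2) fails, the order of every method is bounded away from two. The method may be randomized and may choose any points and directions.
- We show that one-round ABB has the optimal order when $k$ divides $d$ and $\sqrt d\le k<d$. We also show that reading $k<d$ columns never guarantees an order above the golden ratio, and that $(1-o(1))\,d/\log_2 d$ products remain necessary for analytic systems.

**Table 1:** Methods using one function value per iteration. Here $k<d$ and $n=\lceil d/k\rceil$.

| Method | Products | Rounds | Convergence |
|---|---|---|---|
| Block good Broyden [14] | $k$ | 1 | $\mathcal O((1-k/d)^{t(t-1)/4})$ |
| Cyclic column correction [17, 12] | $k$ | 1 | order $\rho$, where $\rho^{n+1}=\rho^n+\rho$ |
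| Newton | $d$ | 1 | quadratic |
| ABB | $k$ | 1 | order $\rho$, where $\rho^{n+1}=\rho^n+\rho+1$ |
| ABB ($d\ge3$) | $\lceil d/2\rceil$ | 2 | quadratic, fewest products |
| ABB | $(1+o(1))d/\log_2d$ | unrestricted | quadratic, fewest products |

**Paper Organization.** Section 2 fixes the assumptions and the query model. Section 3 describes the matrix update. Section 4 presents the method and the lower bounds. Section 5 discusses the trade-off between block size and rounds, and Section 6 concludes. The proofs are in the appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $\mathcal B(c,R)$ for an open ball. Indices of the basis vectors $e_1,\dots,e_d$ and of matrix columns are read modulo $d$. For an index list $P$, the matrix $S_P$ consists of the corresponding columns of $S$. The $C^2$ norm of a map is the supremum of the norms of the map and its first two derivatives.

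We work under the assumptions of [14].

**Assumption 2.1.** The map $F$ is continuously differentiable with a unique zero $x_*$, and $J_*=J(x_*)$ has smallest singular value $\mu>0$.

**Assumption 2.2.** For every $x$, we have $\|J(x)-J_*\|\le M\|x-x_*\|$.

**Definition 2.3.** Let $1\le r\le k\le d$. In iteration $t=0,1,\dots$, a *$(k,r)$-method* chooses $x_t$ and receives $F(x_t)$. Then, in rounds $i=1,\dots,r$, it chooses a matrix $U_{t,i}$ with at least one column and receives $J(x_t)U_{t,i}$. The $r$ matrices have at most $k$ columns in total. Each choice is a Borel function of a random seed and all earlier answers.

Methods with fewer rounds are included, since blocks can be padded and split. Both algorithms of [14] are $(k,1)$-methods. We measure speed by
$$\operatorname{ord}=\limsup_{t\to\infty}\Big(\max\big\{1,\ \log(1/\|x_t-x_*\|)\big\}\Big)^{1/t}.$$
Quadratic convergence implies $\operatorname{ord}\ge2$. If $\operatorname{ord}<\rho$, then $\|x_t-x_*\|\ge\exp(-\rho^t)$ for all large $t$.

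The first $i$ rounds contain at most $K_i$ columns, where $K_0=0$ and $K_i=k-r+i$ for $i\ge1$. For $0\le i\le r$, define the delays
$$m_i=\Big\lceil\frac{d-K_i}{k}\Big\rceil,\qquad \bar m_i=\Big\lceil\frac{d-K_i}{k+1}\Big\rceil .$$
For any tuple $\mathbf m$ of nonnegative integers, let $\varrho(\mathbf m)$ be the unique $\rho>1$ with $\rho-1=\sum_i\rho^{-m_i}$.

**Proposition 2.4.** Let $\mathbf m=(m_0,\dots,m_r)$ and $\ell=\min\{r,nk-d+1\}$. Then $\varrho(\mathbf m)$ solves $\rho^n(\rho-1)=\ell\rho+r+1-\ell$. Moreover, (2) is equivalent to $\sum_i2^{-m_i}\ge1$ and to $\varrho(\mathbf m)\ge2$.

## 3 The Block Broyden's Update with Stored Directions

We represent the estimator as $B=YS^{-1}$. The columns of $S$ are the last $d$ directions, and those of $Y$ are the corresponding products.

**Definition 3.1.** Let $A\in\mathbb R^{d\times d}$ and $U\in\mathbb R^{d\times|P|}$. The update $\operatorname{Replace}(S,Y,A,U,P)$ overwrites $S_P$ with $U$ and $Y_P$ with $AU$.

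If the new matrix $S_+$ is nonsingular, multiplying by it verifies that
$$B_+=B+(A-B)\,U\,I_P^\top S_+^{-1}.$$
For $S=I$ and $U=I_P$, this is the block good Broyden's update used in [14]. In general it preserves the equations of all retained directions, as in the projected updates of Gay and Schnabel [10]. It is accurate as long as $S$ stays near the identity.

**Lemma 3.2.** Let $A$ be nonsingular and $\|S-I\|\le1/2$. Suppose the columns are partitioned into groups $P$ with $Y_P=A^{(P)}S_P$, and that $E=\sum_P\|A^{-1}A^{(P)}-I\|\le1/100$. Then $B$ is nonsingular and $\|I-B^{-1}A\|\le4E$.

## 4 The Aimed Block Broyden's Method and Its Optimality

### 4.1 Algorithm

A product can serve two purposes. Along the current correction, it allows a step of iterative refinement of the Newton equation. Along the stalest coordinate, it refreshes the estimator. To reach the threshold, we need the same product to do both.

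We arrange this by adding a small multiple of the stalest coordinate vector to each trial point. The next correction then points almost along that coordinate. The offsets follow a fixed schedule. Put $\delta_t=1/4$ for $t\le0$, and for $t\ge0$ define
$$\gamma_{t,i}=\delta_t\prod_{j=0}^{i-1}\delta_{t-m_j}\quad(0\le i\le r+1),\qquad \delta_{t+1}=\max\{\delta_t^2,\ \gamma_{t,r+1}\}. \tag{3}$$
Round $i$ of iteration $t$ is called *aimed* if $\gamma_{t,i}\ge\delta_{t+1}$.

**Algorithm 1** Aimed Block Broyden's Method (ABB)

```
Input: point z, estimator B_0, scale λ > 0, integers k and r.
S = I,  Y = B_0,  p = 1.          (B always denotes Y S^{-1}.)
for t = 0, 1, ...
    x_t = z + (δ_t/λ) e_p,   y = x_t,   g = F(x_t).
    for i = 1, ..., r
        p' = p + K_i − K_{i−1},   P = (p, ..., p'−1),   U = I_P.
        if the round is aimed
            y' = y − B^{-1} g + (γ_{t,i}/λ) e_{p'}.
            u = λ (y − y') / γ_{t,i−1}.
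            Overwrite the first column of U with u.
        end if
        Query J(x_t) U and set (S, Y) = Replace(S, Y, J(x_t), U, P).
        if the round is aimed
            g = g − (γ_{t,i−1}/λ) J(x_t) u,   y = y'.
        end if
        p = p'.
    end for
    z = y − B^{-1} g.
end for
```

Algorithm 1 is a $(k,r)$-method. Maintaining $Y^{-1}$ by the Woodbury formula costs $\mathcal O(kd^2)$ operations per iteration.

### 4.2 Convergence Analysis

**Theorem 4.1.** Suppose Assumptions 2.1 and 2.2 hold, and the input of Algorithm 1 satisfies
$$\lambda\ge\frac{100\sqrt d\,M}{\mu},\qquad \lambda\|z-x_*\|\le\frac1{20\sqrt d},\qquad \|J_*^{-1}B_0-I\|\le\frac1{400\sqrt d}. \tag{4}$$
Then every estimator is well defined and nonsingular, and for all $t\ge0$,
$$\|x_t-x_*\|\le\frac{6}{5\lambda}\,4^{-\rho^t},\qquad \rho=\min\{2,\varrho(\mathbf m)\}.$$
If (2) holds, then also $\|x_{t+1}-x_*\|\le2\lambda\|x_t-x_*\|^2$ for all $t\ge0$.

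*Remark 4.2.* The initial condition of [14, Theorem 4.4] implies $\|J_*^{-1}B_0-I\|\le1/4$ and $M\|x_0-x_*\|/\mu\le1/4$. Each step $x\mapsto x-B_0^{-1}F(x)$ then multiplies the error by at most $\frac43(\frac14+\frac18)=\frac12$. So $\mathcal O(\log d)$ such steps, followed by $n$ iterations that read one Jacobian, establish (4) with $\lambda=100\sqrt dM/\mu$.

### 4.3 Lower Bounds

The next theorem shows that no other choice of points, directions or updates improves the threshold.

**Theorem 4.3.** Let $k<d$ and $0<\varepsilon\le1/2$. There is a probability distribution on $C^2$ maps with $\|F-\mathrm{id}\|_{C^2}\le\varepsilon$ under which every $(k,r)$-method almost surely satisfies the following.

(a) $\operatorname{ord}\le\min\{2,\varrho(\bar{\mathbf m})\}$.

(b) If (2) fails, then $\operatorname{ord}\le\rho_0$, where $\rho_0<2$ depends only on $d,k,r$.

(c) If all queried directions are coordinate vectors, then $\operatorname{ord}\le(1+\sqrt5)/2$.

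These maps satisfy Assumptions 2.1 and 2.2 with $\mu\ge1/2$ and $M\le\varepsilon$.

Part (a) counts $k+1$ directions per iteration, because differences of function values also carry Jacobian information. The exact threshold in (b) requires more. We show that near order two, each function value is almost predictable from earlier answers, so it cannot act as an extra product.

**Corollary 4.4.** Under Assumptions 2.1 and 2.2, with a known positive bound on $M/\mu$, a locally quadratically convergent $(k,r)$-method exists if and only if (2) holds.

Further smoothness does not change the asymptotic requirement.

**Theorem 4.5.** Let $k<d$ and $0<\varepsilon\le1/2$. There is a distribution on $C^\infty$ maps, analytic near their zeros and with $\|F-\mathrm{id}\|_{C^2}\le\varepsilon$, under which every $(k,r)$-method almost surely has $\operatorname{ord}\le\varrho(\bar m_0-1,\dots,\bar m_r-1)$. In particular, order two requires
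$$k+1\ge\frac{d+1}{2+\log_2(r+1)}.$$

## 5 Discussion

Let $k_*(d,r)$ be the least number of products per iteration that allows quadratic convergence with at most $r$ rounds.

**Corollary 5.1.** We have $k_*(d,1)=d$, and $k_*(d,2)=k_*(d,3)=\lceil d/2\rceil$ for $d\ge3$. In general,
$$k_*(d,r)=\frac{d}{1+\lfloor\log_2r\rfloor}+\mathcal O(r),\qquad k_*(d,d)=(1+o(1))\frac d{\log_2d}.$$

The logarithm has a simple explanation. Under quadratic convergence, a product that is $m$ iterations old has a fraction $2^{-m}$ of the correct digits of the current iterate. The function value and each of the $r$ rounds gain as many digits as the oldest stored product has. The digits double when $\sum_i2^{-m_i}\ge1$. Thus doubling the number of rounds lets the estimator be one iteration older.

**Table 2:** The exact threshold for $d=1000$.

| Rounds | 1 | 2 | 4 | 8 | 16 | unrestricted |
|---|---|---|---|---|---|---|
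| $k_*$ | 1000 | 500 | 334 | 252 | 203 | 140 |

Below the threshold, the bounds also match for large blocks in the one-round setting of [14].

**Corollary 5.2.** Let $d=nk$ with $2\le n\le k$. The optimal order of $(k,1)$-methods is the root $\rho>1$ of $\rho^{n+1}=\rho^n+\rho+1$, and ABB attains it.

For $k=d/2$, this is the tribonacci constant $1.839\ldots$, whereas methods that read columns are limited to $1.618\ldots$. For $k=d/10$ and $d\ge100$, which covers the first experiment of [14], the optimal order is about $1.247$. Cyclic column correction guarantees about $1.197$.

## 6 Conclusion

We have determined how many Jacobian–vector products, in how many rounds, quadratic convergence requires, and we have given a block Broyden's method that attains this number. The results concern exact arithmetic, and we report no experiments. ABB needs an upper bound on $M/\mu$, so a parameter-free version would be useful.

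We leave open the optimal order below two when the bounds of Theorems 4.1 and 4.3 differ. The exact thresholds for analytic maps and for symmetric Jacobians also remain open.

## References

[1] R. P. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. *Numer. Math.*, 20:327–341, 1973.

[2] C. G. Broyden. A class of methods for solving nonlinear simultaneous equations. *Math. Comp.*, 19:577–593, 1965.

[3] R. H. Byrd, R. B. Schnabel, and G. A. Shultz. Parallel quasi-Newton methods for unconstrained optimization. *Math. Program.*, 42:273–306, 1988.

[4] R. A. Castro Marín. Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801, 2026.

[5] M. J. Colbrook. Adversarial Wronskians: A proof of the Kung–Traub conjecture. arXiv:2610.40660, 2026.

[6] N. Y. Deng and Z. Z. Wang. Theoretical efficiency of an inexact Newton method. *J. Optim. Theory Appl.*, 105:97–112, 2000.

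[7] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[8] A. Forsgren. A sufficiently exact inexact Newton step based on reusing matrix information. Report TRITA-MAT-2009-OS7, KTH, 2009.

[9] D. M. Gay. Some convergence properties of Broyden's method. *SIAM J. Numer. Anal.*, 16:623–630, 1979.

[10] D. M. Gay and R. B. Schnabel. Solving systems of nonlinear equations by Broyden's method with projected updates. In *Nonlinear Programming 3*, Academic Press, 1978.

[11] R. M. Gower and P. Richtárik. Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. arXiv:1602.01768, 2016.

[12] G. Li. Successive column correction algorithms for solving sparse nonlinear systems of equations. *Math. Program.*, 43:187–207, 1989.

[13] D. Lin, H. Ye, and Z. Zhang. Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974, 2021.

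[14] C. Liu, C. Chen, L. Luo, and J. C. S. Lui. Block Broyden's methods for solving nonlinear equations. *NeurIPS*, 2023.

[15] C. Liu and L. Luo. Randomized quasi-Gauss–Newton methods for solving general nonlinear equations. arXiv:2608.27084, 2026.

[16] E. Novak, K. Ritter, and H. Woźniakowski. Average-case optimality of a hybrid secant-bisection method. *Math. Comp.*, 64:1517–1539, 1995.

[17] E. Polak. A globally converging secant method with applications to boundary value problems. *SIAM J. Numer. Anal.*, 11:529–537, 1974.

[18] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[19] H. Ye, D. Lin, and Z. Zhang. Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations. arXiv:2110.08572, 2021.

## A Useful Lemmas

This section contains the probability used in the lower bounds. Conditioning a Gaussian measure on adaptive information is a standard tool [18], used for scalar zero finding in [16]. Constants $C$ may depend on $d$, $k$, $r$ and the distribution, but not on the iteration.

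### A.1 Random systems

A *dictionary* is a countable family of real $C^2$ functions $\psi_\alpha$, supported in a common bounded set, with three properties.

1. The map $\Psi(x)=(\psi_\alpha(x))_\alpha$ is $C^1$ into the space $\mathcal H$ of square-summable sequences. In particular, it is Lipschitz.
2. For independent $\xi_\alpha\sim N(0,I_d)$, the series $h=\sum_\alpha\xi_\alpha\psi_\alpha$ converges almost surely in $C^2$.
3. For each $c\in\mathcal B(0,1)$ and each finite set $X\not\ni c$, some finite combination of the $\psi_\alpha$ vanishes with its gradient on $X$ and is nonzero at $c$.

Put $F=\mathrm{id}+\theta h$, with $\theta>0$ so small that the event $\mathcal E=\{\theta\|h\|_{C^2}\le\varepsilon\}$ has positive probability. The hard distribution is the law of $F$ given $\mathcal E$. All probabilities below refer to the unconditioned law.

On $\mathcal E$, the contraction principle gives a unique zero, with $\|x_*\|\le1/2$ and
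$$\tfrac12\|x-x_*\|\le\|F(x)\|\le\tfrac32\|x-x_*\|. \tag{5}$$

Fix a method. *Stage* $(t,0)$ is the query for $F(x_t)$, and stage $(t,i)$ is round $i$. We number the stages by $q(t,i)=t(r+1)+i+1$. Let $\mathcal F_q$ be generated by the seed and the answers before stage $q$. The query at stage $q$ is $\mathcal F_q$-measurable.

A *test function* is $\phi=\langle c,\Psi(\cdot)\rangle$ with $c\in\mathcal H$, and $\|\phi\|_*$ is the least norm of such a $c$. It is *invisible* to stage $(t,0)$ if $\phi(x_t)=0$. It is invisible to stage $(t,i)$, $i\ge1$, if $\nabla\phi(x_t)^\top U_{t,i}=0$.

Let $V_q\subset\mathcal H$ be spanned by the vectors $\Psi(x_t)$ and $D\Psi(x_t)u$ corresponding to the queries before stage $q$. Define
$$\sigma_q(x)=\operatorname{dist}(\Psi(x),V_q)=\max\{|\phi(x)|:\ \|\phi\|_*\le1,\ \phi\text{ invisible before stage }q\}. \tag{6}$$
This function is nonincreasing in $q$ and $C$-Lipschitz in $x$.

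**Lemma A.1.** Given $\mathcal F_q$, the vector $F(x)$ is Gaussian with covariance $\theta^2\sigma_q(x)^2I_d$ and with mean continuous in $x$. Almost surely on $\mathcal E$, we have $x_t\ne x_*$ for all $t$ and $\sigma_q(x_*)>0$ for all $q$.

*Proof.* Write $\Xi c=\sum_\alpha c_\alpha\xi_\alpha$. We claim that, given $\mathcal F_q$, the process $\Xi$ is known on $V_q$ and has its original law on $V_q^\perp$. Stage $q$ reveals $\Xi$ on $V_{q+1}\cap V_q^\perp$, a subspace determined by $\mathcal F_q$. Restrictions to orthogonal subspaces are independent, so the claim follows by induction. Decomposing $\Psi(x)$ along $V_q$ and $V_q^\perp$ proves the first assertion.

If $x_t\in\mathcal B(0,1)$ has not been queried before, property 3 gives $\sigma_{q(t,0)}(x_t)>0$. Then $F(x_t)\ne0$ almost surely. Hence $x_*$ is never queried, and property 3 gives $\sigma_q(x_*)>0$. ∎

### A.2 The zero avoids predictable hyperplanes

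**Lemma A.2.** For each $q$, let $\Pi_q$ be an $\mathcal F_q$-measurable affine hyperplane. Almost surely on $\mathcal E$, for all large $q$,
$$\operatorname{dist}(x_*,\Pi_q)\ge q^{-d-3}\sigma_q(x_*).$$

*Proof.* The function $x\mapsto\mathbb E[\|F(x)\|^2\mid\mathcal F_q]$ is continuous and equals $\|x\|^2$ outside a bounded set. Let $\Delta_q^2$ be its minimum, and let $\hat x_q$ be a measurable minimizer. Markov's inequality gives $\mathbb P(\|F(\hat x_q)\|>q\Delta_q)\le q^{-2}$. By Borel–Cantelli and (5), almost surely on $\mathcal E$ we eventually have
$$\|\hat x_q-x_*\|\le2q\Delta_q,\qquad \sigma_q(x_*)\le\Delta_q/\theta+2Cq\Delta_q\le q^2\Delta_q. \tag{7}$$
This settles the stages with $\Delta_q=0$.

Suppose $\Delta=\Delta_q>0$. For an $\mathcal F_q$-measurable point $y$, the conditional law of $F(y)$ is $N(b,s^2I)$ with $\|b\|^2+ds^2\ge\Delta^2$. Its density on $\mathcal B(0,\Delta/2)$ is at most $C\Delta^{-d}$. This is immediate if $ds^2\ge\Delta^2/2$. Otherwise $\|b\|\ge\Delta/\sqrt2$, and the density there is at most $s^{-d}e^{-\Delta^2/(50s^2)}\le C\Delta^{-d}$, with no mass if $s=0$. Thus, for $\tau<1/6$,
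$$\mathbb P(\|F(y)\|\le3\tau\Delta\mid\mathcal F_q)\le C\tau^d .$$

Take $\tau=q^{-d-1}$. A grid gives an $\mathcal F_q$-measurable $\tau\Delta$-net of $\Pi_q\cap\mathcal B(\hat x_q,3q\Delta)$ with at most $C(q/\tau)^{d-1}$ points. The probability that some net point has $\|F(y)\|\le3\tau\Delta$ is at most $Cq^{d-1}\tau=Cq^{-2}$. So this happens only finitely often.

If $\operatorname{dist}(x_*,\Pi_q)\le\tau\Delta$, then (7) puts a net point within $2\tau\Delta$ of $x_*$. By (5), that point has $\|F(y)\|\le3\tau\Delta$. Therefore we eventually have $\operatorname{dist}(x_*,\Pi_q)>\tau\Delta\ge q^{-d-3}\sigma_q(x_*)$. ∎

### A.3 Logarithmic notation

We apply Lemma A.2 to finitely many sequences of hyperplanes, with normals chosen by a fixed Gram–Schmidt rule. From then on we fix an outcome in $\mathcal E$ for which Lemmas A.1 and A.2 hold, and argue deterministically. For $0\le i\le r+1$, put
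$$\beta_{t,i}=\max\{t,\,-\log\sigma_{q(t,i)}(x_*)\},\qquad \beta_t=\beta_{t,0}.$$
Then $\beta_t\le\beta_{t,i}\le\beta_{t+1}\le\beta_{t,r+1}+1$. Since $\log q(t,i)=o(\beta_t)$, each hyperplane $\Pi$ used at stage $(t,i)$ satisfies
$$-\log\operatorname{dist}(x_*,\Pi)\le\beta_{t,i}+o(\beta_t). \tag{8}$$

Let $R_t=\frac12\min\{1,\|x_0-x_*\|,\dots,\|x_t-x_*\|\}$ and $a_t=-\log R_t$. Applying Lemma A.2 to a hyperplane through $x_t$ at stage $(t,0)$ gives
$$\sigma_{q(t,0)}(x_*)\le e^{o(\beta_t)}\|x_t-x_*\|,\qquad a_t\le\beta_t+o(\beta_t). \tag{9}$$
In particular, $\operatorname{ord}\le\limsup_t\beta_t^{1/t}$.

**Lemma A.3.** If $\beta_{t+1}\le(1+o(1))\beta_t+\sum_i\beta_{t-m_i'}$ for a tuple $\mathbf m'$ of nonnegative integers, then $\operatorname{ord}\le\varrho(\mathbf m')$.

*Proof.* For $\rho>\varrho(\mathbf m')$, we eventually have $1+o(1)+\sum_i\rho^{-m_i'}\le\rho$. Induction gives $\beta_t=\mathcal O(\rho^t)$. ∎

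## B The Proofs of Sections 2 and 3

### B.1 The Proof of Proposition 2.4

We have $m_0=n$, and every $m_i$ equals $n-1$ or $n$. For $i\ge1$, we have $m_i=n-1$ exactly when $r-i\le nk-d$, which holds for $\ell$ indices. Hence
$$\sum_i\rho^{-m_i}=\rho^{-n}(\ell\rho+r+1-\ell).$$
This gives the equation. For the equivalences, set $\rho=2$ and note that $\rho-1-\sum_i\rho^{-m_i}$ is increasing. ∎

### B.2 The Proof of Lemma 3.2

Put $\tilde Y=A^{-1}Y$. Summing over the groups gives $\|\tilde Y-S\|\le\|S\|E\le1.5E$. Hence $\|\tilde Y-I\|\le0.515$, so $\tilde Y$ is nonsingular. Finally, $I-B^{-1}A=(\tilde Y-S)\tilde Y^{-1}$ has norm at most $1.5E/0.485\le4E$. ∎

## C The Proof of Theorem 4.1

The algorithm is invariant under replacing $F$ by $x\mapsto\lambda J_*^{-1}F(x_*+x/\lambda)$, with the corresponding change of input. We may therefore assume that $x_*=0$, $J_*=I$ and $\lambda=1$. Put $\omega=1/(100\sqrt d)$ and $\eta=20\omega\le1/5$. Then (4) gives
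$$\|J(x)-I\|\le\omega\|x\|,\qquad \|z\|\le\eta\delta_0,\qquad \|B_0-I\|\le\omega\delta_0 .$$
By (3), we have $\gamma_{t,i+1}\le\gamma_{t,i}/4$ and $\delta_{t+1}\le\delta_t/4$ for $t\ge0$. In particular, the aimed rounds of an iteration form an initial segment.

Let $y_{t,0}=x_t$, and let $y_{t,i}$ be the point $y'$ created in an aimed round $i$. After round $i$, the pointer equals $p_{t,i}=tk+K_i+1$. We prove that
$$\|y_{t,i}-\gamma_{t,i}e_{p_{t,i}}\|\le\eta\gamma_{t,i} \tag{10}$$
by induction over these points in order of creation. The bound holds for $x_0$.

Consider the state after round $i$ of iteration $t$, where $i=0$ means before the first round. Assume (10) for all points created so far.

**Step 1: the directions.** By (10), the column $u$ of a completed aimed round has the form
$$u=e_p-c\,e_{p'}+w,\qquad 0\le c\le\tfrac14,\quad\|w\|\le\tfrac54\eta,$$
and it is stored in position $p$. Every other stored column equals its coordinate vector. Hence $S=I-N+W$, where $N$ collects the entries $c$ and $\|W\|\le\frac54\eta\sqrt d=\frac14$.

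Let $Q$ be the number of products queried so far. The integers $p'$ attached to stored aimed columns are distinct and lie in $(Q-d+1,Q+1]$, so they are distinct modulo $d$. Thus $N$ has at most one nonzero entry in each row and each column. It follows that $\|N\|\le1/4$ and $\|S-I\|\le1/2$.

**Step 2: the estimator.** Group the stored columns by the iteration that supplied them. If $t\ge m_i$, they all come from iterations $t-m_i,\dots,t$, because $m_ik+K_i\ge d$. If $t<m_i$, columns of $B_0$ may remain, but then $\delta_{t-m_i}=\delta_0$.

Since $\|x_s\|\le1.2\delta_s$, Lemma 3.2 applies in both cases with
$$E\le\big(1.2\cdot\tfrac43+1\big)\omega\delta_{t-m_i}\le1/100 .$$
So $B$ is nonsingular, and
$$\|I-B^{-1}\|\le11\omega\delta_{t-m_i},\qquad\|B^{-1}\|\le1.1. \tag{11}$$

**Step 3: the correction.** Let $j\le i$ be the last aimed round of this iteration so far, or $0$ if there is none. Then $y=y_{t,j}$ and $g=F(x_t)+J(x_t)(y-x_t)$. Since $\|y-x_t\|\le1.5\delta_t$,
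$$\|g-y\|\le\tfrac\omega2\|x_t\|^2+\omega\|x_t\|\,\|y-x_t\|\le3\omega\delta_t^2 .$$
Also, $m_i\le m_j$ gives $\gamma_{t,j}\delta_{t-m_i}\le\gamma_{t,j+1}$. By (11),
$$\begin{aligned}\|y-B^{-1}g\|&\le\|I-B^{-1}\|\,\|y\|+\|B^{-1}\|\,\|g-y\|\\&\le13.2\,\omega\gamma_{t,j+1}+3.3\,\omega\delta_t^2\ \le\ \eta\max\{\gamma_{t,j+1},\delta_{t+1}\}.\end{aligned}$$

If round $i+1$ exists and is aimed, then $j=i$ and the maximum is $\gamma_{t,i+1}$. This proves (10) for $y_{t,i+1}$.

If $i=r$, then $\gamma_{t,j+1}\le\delta_{t+1}$, either by (3) when $j=r$ or because round $j+1$ was not aimed. This proves (10) for $x_{t+1}$ and completes the induction.

**Step 4: the rate.** By (10), we have $0.8\delta_t\le\|x_t\|\le1.2\delta_t$. The bound $\delta_t\le4^{-\rho^t}$ holds for $t\le0$. It propagates through (3), because $\rho\le2$ and $\rho\le1+\sum_i\rho^{-m_i}$.

If (2) holds, then $\rho=2$. Since also $\delta_{t+1}\ge\delta_t^2$, we obtain $\delta_t=4^{-2^t}$ for $t\ge0$. Hence $\|x_{t+1}\|\le1.2\delta_t^2\le2\|x_t\|^2$. Undoing the normalization finishes the proof. ∎

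## D The Proofs of Section 4.3

Fix a smooth function $\chi$ that equals $1$ on $\mathcal B(0,2)$ and vanishes outside $\mathcal B(0,3)$.

### D.1 The Proof of Theorem 4.3

**The dictionary.** For $j\ge1$, $w\in(2^{-j}d^{-1/2}\mathbb Z^d)\cap\mathcal B(0,2)$ and $1\le l\le d$, let
$$\psi_{j,w,0}(x)=j^{-2}4^{-j}\chi(2^j(x-w)),\qquad \psi_{j,w,l}(x)=2^je_l^\top(x-w)\,\psi_{j,w,0}(x).$$
Level $j$ contains $\mathcal O(2^{jd})$ functions, each of $C^2$ norm $\mathcal O(j^{-2})$. Every point lies in the support of $\mathcal O(1)$ of them. This gives property 1.

The expected maximum of $\|\xi_\alpha\|$ over level $j$ is $\mathcal O(\sqrt j)$. So this level contributes $\mathcal O(j^{-3/2})$ to the expected $C^2$ norm, which gives property 2.

Given $c\in\mathcal B(0,1)$ and $0<R\le1$, choose $j$ with $4\cdot2^{-j}\le R<8\cdot2^{-j}$, and a grid point $w$ within $2^{-j-1}$ of $c$. The bump $\chi(2^j(x-w))$ equals $1$ on $\mathcal B(c,R/8)$ and vanishes outside $\mathcal B(c,R)$. This gives property 3.

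Let $\chi_t$ be this bump for $c=x_*$ and $R=R_t$. It vanishes near $x_0,\dots,x_t$. Expanding an affine function $L$ about $w$, and using $j^2=e^{o(\beta_t)}$, gives
$$\|L\chi_t\|_*\le e^{2a_t+o(\beta_t)}\big(|L(x_*)|+R_t\|\nabla L\|\big). \tag{12}$$
Taking $L=1$ and using (6) and (9), we obtain
$$-\log\sigma_{q(t+1,0)}(x_*)\le2a_t+o(\beta_t),\qquad \beta_{t+1}\le(2+o(1))\beta_t. \tag{13}$$
In particular, $\operatorname{ord}\le2$.

**Part (a).** Fix a stage $(t,i)$ with $t$ large, and let $m=\bar m_i\ge1$. Choose a unit vector $v$ orthogonal to

- the directions of the first $i$ rounds of iteration $t$;
- the directions of iteration $s$ and the vector $x_s-x_t$, for $t-m<s<t$.

There are at most $K_i+(m-1)(k+1)<d$ constraints, so $v$ exists. The hyperplane $x_t+v^\perp$ is $\mathcal F_{q(t,i)}$-measurable. Put $L(x)=v^\top(x-x_t)$ and $D=|L(x_*)|$.

The function $\phi=L\chi_{t-m}$ vanishes near $x_s$ for $s\le t-m$. For $t-m<s\le t$, it vanishes at $x_s$ and its gradient there is parallel to $v$. So $\phi$ is invisible through stage $(t,i)$. By (6) and (12),
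$$\sigma_{q(t,i+1)}(x_*)\ge\frac{D\,e^{-2a_{t-m}-o(\beta_t)}}{D+R_{t-m}}\ge e^{-a_{t-m}-o(\beta_t)}\min\{D,R_{t-m}\}.$$
By (8) and (9), it follows that
$$\beta_{t,i+1}\le\beta_{t,i}+\beta_{t-\bar m_i}+o(\beta_t).$$
Summing over $i$ and applying Lemma A.3 proves (a).

**Part (b).** Since (2) fails, Proposition 2.4 lets us choose $0<\zeta\le1/4$ such that $\nu=2-\zeta$ satisfies
$$1+\sum_i\nu^{-m_i}+3(r+1)\zeta<\nu. \tag{14}$$
Call an index $s$ *fast* if $\beta_{s+1}\ge\nu\beta_s$. We claim that, for large $t$, the indices $t-n,\dots,t$ are not all fast. Together with (13), this proves (b) with $\rho_0=(2^n\nu)^{1/(n+1)}$.

Suppose they are all fast for arbitrarily large $t$. By (13), the numbers $\beta_s$ in such a window are within constant factors of $\beta_t$.

Let $t-n<s\le t$. Since $\beta_{s+1}\ge\nu s>s+1$, we have $\beta_{s+1}=-\log\sigma_{q(s+1,0)}(x_*)$. Then (13) and (9) give
$$a_s\ge\tfrac\nu2\beta_s-o(\beta_t),\qquad a_{s-1}\le\tfrac1\nu\beta_s+o(\beta_t).$$
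Because $\nu/2>1/\nu$, the ratio $R_s/R_{s-1}$ tends to zero. Also $2/\nu-\nu/2\le8\zeta/7$. Therefore
$$\|x_s-x_*\|=2R_s<R_{s-1}/8,\qquad 2a_{s-1}-a_s\le\tfrac87\zeta\beta_s+o(\beta_t). \tag{15}$$

Fix $i$ and let $m=m_i$, so that $1\le m\le n$. Choose a unit vector $v$ orthogonal to the directions of the first $i$ rounds of iteration $t$, and to those of the iterations $t-m<s<t$. There are at most $K_i+(m-1)k<d$ constraints. The hyperplane $x_t+v^\perp$ is defined whether or not the window is fast, and it is $\mathcal F_{q(t,i)}$-measurable. So (8) applies to it.

This time we cancel the function values by bumps. Define
$$\phi_{t-m}=v^\top(x-x_*)\,\chi_{t-m},\qquad \phi_s=\phi_{s-1}-\phi_{s-1}(x_s)\,\chi_{s-1}\quad(t-m<s\le t).$$
By (15) and induction, $\phi_s(x)=v^\top(x-x_s)$ on $\mathcal B(x_*,R_{s-1}/8)$, a ball that contains $x_s$. Moreover, $\phi_s=\phi_{s-1}$ near $x_0,\dots,x_{s-1}$. Hence $\phi_s$ is invisible through iteration $s$ when $s<t$, and $\phi_t$ is invisible through stage $(t,i)$.

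The corrections have small norm. Since $\phi_{s-1}$ is invisible before stage $(s,0)$, relations (6), (9) and (15) give
$$|\phi_{s-1}(x_s)|\le\big(\sigma_{q(s,0)}(x_*)+C\|x_s-x_*\|\big)\|\phi_{s-1}\|_*\le e^{-a_s+o(\beta_t)}\|\phi_{s-1}\|_* .$$
By (12) and (15),
$$\|\phi_s\|_*\le\big(1+e^{2a_{s-1}-a_s+o(\beta_t)}\big)\|\phi_{s-1}\|_*\le e^{\frac87\zeta\beta_s+o(\beta_t)}\|\phi_{s-1}\|_* .$$
Fastness gives $\sum_{t-m<s\le t}\beta_s\le\frac73\beta_t$. Also, (12) and (9) give $\|\phi_{t-m}\|_*\le e^{\beta_{t-m}+o(\beta_t)}$. Hence, for large $t$,
$$\log\|\phi_t\|_*\le\beta_{t-m}+3\zeta\beta_t\le(\nu^{-m}+3\zeta)\beta_t .$$

Finally, $|\phi_t(x_*)|=\operatorname{dist}(x_*,x_t+v^\perp)$. From (6) and (8) we obtain
$$\beta_{t,i+1}\le\beta_{t,i}+(\nu^{-m_i}+3\zeta+o(1))\beta_t .$$
Summing over $i$ and using (14) gives $\beta_{t+1}<\nu\beta_t$. This contradicts the fastness of $t$.

**Part (c).** Apply (8) at stage $(t,0)$ to all $d$ hyperplanes $x_t+e_l^\perp$. Since $k<d$, some $e_l$ is not queried in iteration $t$. For this $l$, the function $e_l^\top(x-x_t)\chi_{t-1}$ is invisible through the whole of iteration $t$. The computation in part (a) gives $\beta_{t+1}\le\beta_t+\beta_{t-1}+o(\beta_t)$, and Lemma A.3 applies. ∎

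### D.2 The Proof of Corollary 4.4

Theorem 4.1 proves sufficiency. If (2) fails, then $k<d$. Take $\varepsilon$ so small that the hard maps satisfy the given bound on $M/\mu$.

Each rational choice of initial point and initial estimator turns a proposed algorithm into a $(k,r)$-method. There are countably many such choices. By Theorem 4.3(b) and Fubini's theorem, there is a single map $F$ on which all of them almost surely have order at most $\rho_0<2$. These initial data come arbitrarily close to $(x_*,J_*)$. ∎

### D.3 The Proof of Theorem 4.5

Use the dictionary $\psi_\alpha(x)=4^{-|\alpha|}x^\alpha\chi(x)$, indexed by multi-indices. For every $p$, the $C^p$ norms are $\mathcal O((1+|\alpha|)^p(3/4)^{|\alpha|})$, which is summable. So properties 1 and 2 hold, and $h$ is almost surely smooth everywhere and analytic on $\mathcal B(0,2)$. The function $\chi(x)\prod_{y\in X}\|x-y\|^2$ gives property 3.

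Multiplication by a coordinate shifts the coefficients and multiplies them by four. Hence, for an affine $L$ with unit gradient,
$$\|L\phi\|_*\le(|L(0)|+4\sqrt d)\,\|\phi\|_* .$$

At stage $(t,i)$, take $m$, $v$, $L$ and $D$ as in part (a) of Section D.1. By (6), some $\phi$ with $\|\phi\|_*\le1$ is invisible through iteration $t-m$ and has $|\phi(x_*)|\ge e^{-\beta_{t-m+1}}$. By the product rule, $L\phi$ is invisible through stage $(t,i)$. Since $|L(0)|\le D+1$,
$$\sigma_{q(t,i+1)}(x_*)\ge\frac{D\,e^{-\beta_{t-m+1}}}{D+1+4\sqrt d}.$$
By (8), we get $\beta_{t,i+1}\le\beta_{t,i}+\beta_{t-\bar m_i+1}+o(\beta_t)$. Summing over $i$ and applying Lemma A.3 proves the order bound.

Order two therefore requires $\sum_i2^{1-\bar m_i}\ge1$. Since $\bar m_i\ge(d+1)/(k+1)-1$, this implies $(r+1)2^{2-(d+1)/(k+1)}\ge1$, which is the stated inequality. ∎

## E The Proofs of Section 5

### E.1 The Proof of Corollary 5.1

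The left side of (2) lies between $r+2$ and $2r+1$. Put $n_r=1+\lfloor\log_2r\rfloor$. With at most $r$ rounds, (2) forces $n\le n_r$, so $k\ge d/n_r$.

Conversely, suppose $r\le k\le d$ and $n_rk\ge d+r-1$. Either $n=n_r$ and the left side equals $2r+1$, or $n<n_r$ and $2^n\le r$. In both cases (2) holds. It also always holds for $k=d$. This proves the estimate for general $r$ and the value $k_*(d,1)=d$.

For $r\in\{2,3\}$ we have $n_r=2$, and two rounds satisfy (2) whenever $n\le2$ and $k\ge2$. For $r=k$, condition (2) requires $d/k\le1+\log_2d$, and it holds when $d/k+1\le\log_2k$. These facts give the remaining claims. ∎

### E.2 The Proof of Corollary 5.2

For $r=1$ and $d=nk$, we have $\mathbf m=(n,n-1)$. Since $\lceil jk/(k+1)\rceil=j$ for $1\le j\le k$, we also have $\bar{\mathbf m}=(n,n-1)$. Thus Theorem 4.1 and Theorem 4.3(a) give the same order. By Proposition 2.4, this order is less than two and solves $\rho^{n+1}=\rho^n+\rho+1$. ∎
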